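# Optimal embeddings and hash functions for the $d^p$ metrics on sets, vectors and ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. introduced metrics $d^p$ and $d_N^p$ that reduce at $p=1$ to the Manhattan and Jaccard distances. We ask how accurately the other members of the class can be represented by $L^1$ distances, kernels and hash collisions, and we find the exact answer. Over all dimensions, the least distortion of $d^p$, and of $d_N^p$ on nonnegative data, is
$$\kappa_p=\big(1+(2^{1/p}-1)^q\big)^{1/q},\qquad 1/p+1/q=1.$$
In particular, $d_N^\infty$ has an exact hash, while the best hash for $d_N^2$ has distortion $\sec(\pi/8)\approx1.082$. In dimension $k$, and for $1<p<\infty$, the distortion of $d^p$ is $\kappa_p-\Theta(k^{-1/2})$. On signed data the distortion of $d_N^p$ is $2^{1-1/p}$, already in the plane. We also show that for $1<p<\infty$ no nonconstant continuous function of $d^p$ is a kernel in all dimensions. Finally, $d^p$ is the geometric mean of a random projection in all dimensions exactly when $p$ is an integer or infinite.

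## 1. Introduction

Many algorithms need more from a distance than the triangle inequality. Kernel methods need positive definiteness, and sketching methods need a random map whose collisions reflect the distance. The Manhattan and Jaccard distances meet these needs, which accounts for much of their use on large data [4, 6].

Yang, Jiang, Mathews, Housworth, Hahn and Radivojac [21] placed both distances in a one-parameter class. They measure separately how much each of two objects exceeds the other, and take the $p$-norm of the two amounts. The normalized member with $p=2$ was the best of the class in their text experiments. We ask how much of the kernel and hashing structure survives when $p>1$. To our knowledge this question has not been studied.

Section 2 gives an example and lists the results. Section 3 determines the distortions, and Section 4 treats kernels and random projections. Sections 5 and 6 cover practical aspects and ontologies, and Sections 7 and 8 discuss earlier work and what remains open. The proofs are collected in the Appendix.

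## 2. Motivation and contributions

### 2.1. A motivating example

Suppose two documents share 80 words and contain 100 distinct words together. If one contains the other, then $d_N^2=0.2$. If each has ten words of its own, then $d_N^2\approx0.141$. MinHash separates the documents with probability $0.2$ in both cases, so it discards the distinction that $d_N^2$ was designed to make. In general, replacing $p$ by $1$ costs a factor $2^{1-1/p}$.

The hash constructed below is exact in both cases, and its relative error is below $8.3\%$ on every pair of sets. We prove that no hash or kernel has a smaller worst-case distortion.

### 2.2. Contributions

(*i*) We find the exact dimension-free distortion of each of the eight metrics in [21], for every $p$, together with maps that attain it.

(*ii*) We find the order of convergence for $d^p$, in terms of the dimension of a vector space or the width of an ontology.

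(*iii*) We show that negative coordinates change the answer for $d_N^p$, and that MinHash is then optimal.

(*iv*) We determine the values of $p$ for which $d^p$ has radial kernels, and those for which it has exact logarithmic random projections.

## 3. Theoretical Framework

### 3.1. Background

Let $1\le p\le\infty$ and $h_p(u,v)=(u^p+v^p)^{1/p}$, with $h_\infty=\max$. The metrics of [21] are $d^p=h_p(u,v)$ and $d_N^p=h_p(u,v)/N$, where $0/0=0$ and the ingredients are as follows.

| Objects | $u$ | $v$ | $N$ |
|---|---|---|---|
| sets $A,B$ | $\lvert A\setminus B\rvert$ | $\lvert B\setminus A\rvert$ | $\lvert A\cup B\rvert$ |
| vectors $x,y$ | $\sum(x_i-y_i)^+$ | $\sum(x_i-y_i)^-$ | $\sum\max(\lvert x_i\rvert,\lvert y_i\rvert,\lvert x_i-y_i\rvert)$ |

For integrable functions, sums become integrals. Ontologies are treated in Section 6.

A function $\psi$ on $X\times X$ has *negative type* if $\psi(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a Hilbert space. These are the squared distances induced by kernels. Equivalently, $\psi$ is symmetric, vanishes on the diagonal, and satisfies
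$$\sum_{i,j}c_ic_j\psi(x_i,x_j)\le0\quad\text{whenever}\quad\sum_ic_i=0.\tag{1}$$
By Schoenberg's theorem, $e^{-\psi}$ is positive definite for every symmetric $\psi$ satisfying (1) [2, Chapter 3].

Every $L^1$ distance $\|T(x)-T(y)\|_1$ has negative type. If $H$ is a random map with countably many values, then $\Pr[H(x)\ne H(y)]$ is an $L^1$ distance, through $T(x)=\frac12e_{H(x)}$.

Let $c_1(X,d)$ be the infimum of the $C$ such that $d\le\psi\le Cd$ for some $L^1$ distance $\psi$. Define $c_{\rm neg}(X,d)$ in the same way with $\psi$ of negative type, so that $c_{\rm neg}\le c_1$. When the two agree, we call their common value the *distortion* of $(X,d)$. A *hash of distortion $C$* is a random map with
$$d(x,y)\le\Pr[H(x)\neq H(y)]\le C\,d(x,y)\quad\text{for all }x,y.$$
A lower bound on $c_{\rm neg}$ applies to all three kinds of representation, with any rescaling.

Throughout, $q$ is the conjugate exponent of $p$, and
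$$\lambda=2^{1/p}-1,\qquad\kappa_p=h_q(1,\lambda),\qquad o_p(u,v)=\max(u,v)+\lambda\min(u,v).$$
Note that $\kappa_1=\kappa_\infty=1$, and $\kappa_p>1$ otherwise.

### 3.2. Embeddings of sets

Let $X$ consist of the finite subsets of a countably infinite universe. Let $m(A)$ be the MinHash of $A$, that is, its first element in a random order. Attach an independent fair bit to each element, and let $b(A)$ be the bit of $m(A)$. Independently, draw $U$ uniformly from $[0,1]$ and $W>0$ with density $\frac w2\tanh\frac w2\operatorname{sech}^2\frac w2$. Define the *size bucket*
$$z(A)=\Big\lfloor U+\frac{\log|A|}{W}\Big\rfloor .$$
Using one further coin, common to all sets, put
$$H_p=\begin{cases}m&\text{with probability }\lambda,\\(b,z)&\text{with probability }1-\lambda.\end{cases}$$
The empty set receives a reserved value.

**Theorem 3.1.** *Both $(X,d^p)$ and $(X,d_N^p)$ have distortion $\kappa_p$. The hash $H_p$ attains this value for $d_N^p$. In particular,*
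$$\Pr[H_\infty(A)\ne H_\infty(B)]=d_N^\infty(A,B).$$

### 3.3. Embeddings of vector spaces

For the unnormalized metric, one extra coordinate suffices. The map
$$T(x)=\Big(\frac{1+\lambda}2\,x,\ \frac{1-\lambda}2\sum_ix_i\Big)\tag{2}$$
satisfies $d^p(x,y)\le\|T(x)-T(y)\|_1\le\kappa_pd^p(x,y)$. The next theorem measures how far any map, linear or not, can improve on it.

**Theorem 3.2.** *Let $1<p<\infty$. There is $\gamma_p>0$ such that, for all $k\ge1$,*
$$\frac{\kappa_p}{1+2/\sqrt k}\ \le\ c_{\rm neg}(\mathbb R^k,d^p)=c_1(\mathbb R^k,d^p)\ \le\ \kappa_p-\frac{\gamma_p}{\sqrt k}.$$
*The distortion exceeds $1$ for every $k\ge3$.*

For the normalized metric, the answer depends on whether negative coordinates are allowed.

**Theorem 3.3.** *Let $1\le p\le\infty$.*

(a) *On $[0,\infty)^k$, the metric $d_N^p$ has a hash of distortion $\kappa_p$, and $c_{\rm neg}\ge\kappa_p/(1+2/\sqrt k)$.*

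(b) *For every $k\ge2$, the space $(\mathbb R^k,d_N^p)$ has distortion $2^{1-1/p}$, attained by weighted MinHash.*

### 3.4. Embeddings of integrable functions

**Theorem 3.4.** *On $L^1(\mathbb R)$, the distortion of $d^p$ is $\kappa_p$ and that of $d_N^p$ is $2^{1-1/p}$. On the nonnegative functions, the distortion of $d_N^p$ is $\kappa_p$.*

### 3.5. Geometric interpretation

In the $(u,v)$ plane, $o_p$ is the norm whose unit ball is the octagon inscribed in the unit ball of $h_p$, with vertices on the axes and diagonals. The axes represent nested pairs of objects, and the diagonals represent pairs of equal size. The maps $T$ and $H_p$ realize this octagon exactly.

The lower bound explains why the sides must be flat. Every norm $F$ on the plane satisfies $F(1,t)\le(1-t)F(1,0)+tF(1,1)$ for $0\le t\le1$. Lemma A.4 shows that subspaces of $L^1$ satisfy an averaged form of the reverse inequality, up to $O(k^{-1/2})$. For $p=2$, the constant $\sec(\pi/8)$ is the ratio of the two radii of a regular octagon.

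## 4. Connections with kernels and random projections

### 4.1. Radial kernels

One might try to avoid distortion by transforming the distance, as the Gaussian kernel does. This fails for every intermediate $p$.

**Theorem 4.1.** *Let $1<p<\infty$ and let $f$ be a continuous real function.*

(a) *If $f(d^p)$ is positive definite on $\mathbb R^k$ for every $k$, then $f$ is constant on $[0,\infty)$.*

(b) *If $f(d_N^p)$ is positive definite on finite sets and $f(r)-f(0)=O(r^\beta)$ as $r\to0$ for some $\beta>0$, then $f$ is constant on $[0,1]$.*

Collision probabilities are positive definite, so no hash can have a nonconstant collision probability of either form. For $p\in\{1,\infty\}$, in contrast, Section 3 shows that $e^{-d^p}$ is a kernel on vectors and $1-d_N^p$ is a kernel on sets.

### 4.2. Geometric means of projections

The Manhattan distance can be estimated by the geometric mean of Cauchy projections [17]. Whether this extends to $d^p$ depends on the arithmetic of $p$.

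**Theorem 4.2.** *The following are equivalent.*

(a) *For every $k$ there is a random vector $\xi\in\mathbb R^k$ such that $\mathbb E\log|\langle\xi,x-y\rangle|=\log d^p(x,y)$ for all $x\ne y$.*

(b) *$p$ is an integer or $p=\infty$.*

*In that case one can take $\xi_i=\cos\Theta+C_i\sin\Theta$, where the $C_i$ are standard Cauchy and all variables are independent. The angle $\Theta$ is uniform on $\{(2j-1)\pi/(2p):1\le j\le p\}$, or on $(0,\pi)$ if $p=\infty$.*

## 5. Performance insights and computational efficiency

The table gives the constants for the exponents tested in [21].

| $p$ | 1 | 2 | 4 | 8 | 16 | 32 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\kappa_p$ | 1 | 1.082 | 1.080 | 1.056 | 1.034 | 1.019 | 1 |
| $2^{1-1/p}$ | 1 | 1.414 | 1.682 | 1.834 | 1.915 | 1.957 | 2 |

Evaluating $H_p$ takes one MinHash, the size of the set, and a constant number of further operations. The map (2) adds at most one nonzero coordinate, so software for sparse Manhattan distances applies directly.

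Our lower bounds concern a single representation of all distances at once. They do not restrict an algorithm that stores set sizes separately and combines them nonlinearly with a Jaccard estimate.

## 6. Application to ontologies

An ontology is a finite directed acyclic graph whose terms carry nonnegative weights $ia(\cdot)$, called information accretion. An annotation is a set of terms that contains all ancestors of its members. The semantic distances of [21] are the set metrics with total weight in place of cardinality. We identify annotations at distance zero. The *width* of an ontology is the largest number of terms none of which is an ancestor of another.

**Theorem 6.1.** *Let $1<p<\infty$. For $d^p$, the supremum of $c_1$, and of $c_{\rm neg}$, over ontologies of width $w$ equals $c_1(\mathbb R^w,d^p)=\kappa_p-\Theta(w^{-1/2})$. For $d_N^p$, every ontology has a hash of distortion $\kappa_p$, and the supremum of $c_{\rm neg}$ over all ontologies is $\kappa_p$.*

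## 7. Related Work

### 7.1. Set distances and hashing

The components of $H_p$ are known. MinHash is due to Broder [4], and its reduction to one bit appears in Charikar [6]. Weighted and signed versions are given in [9, 16]. Grids of random width are the random binning of Rahimi and Recht [18]. What is new here is their combination into an exact hash for $d_N^\infty$, and the optimality of the resulting mixtures. The best bound we could extract from earlier work is the factor $2^{1-1/p}$ of Section 2.1.

Chierichetti, Kumar, Panconesi and Terolli [8] proved tight distortion bounds for several set similarities, and [7] treats permutations. They measure relative error in the similarity, whereas we measure it in the distance. Kjos-Hanssen [13] studied the metric property of $d^p$ and of the octagonal distances, with a different normalizer. At $p=\infty$ his metric is one minus the Braun-Blanquet similarity, which has no exact hash [8]. The exactness in Theorem 3.1 therefore depends on the normalizer chosen in [21].

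### 7.2. Embeddings of normed spaces

Norms built from positive and negative parts go back to Bynum [5]. The closest results to ours concern $\mathbb R\oplus_2\ell_1^k$, which contains $(\mathbb R^k,d^2)$ as a hyperplane. For fixed $r>0$ and large $k$, this sum does not embed isometrically in $L^r$ [10]; see [12] for sharper results. These isometric statements give no distortion constants, and they do not automatically pass to a hyperplane.

Kalton, Koldobsky, Yaskin and Yaskina [11] call property (a) of Theorem 4.2 *embedding in $L_0$*. They prove it for $\mathbb R\oplus_2\ell_1^k$, so the case $p=2$ is theirs. Koldobsky [14] showed that embedding in $L_0$ is necessary for nonconstant continuous radial kernels. This criterion cannot give Theorem 4.1 at integer $p$, where the embedding exists.

Lemma A.3 combines standard averaging, as in [1], with the link between negative type norms and $L^1$ from [3]. The proof of Theorem 3.3(b) uses the stability argument of Krivine and Maurey [15].

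## 8. Conclusions

On nonnegative data, the metrics of [21] have exact $L^1$ representations at both ends of the range of $p$. In between, the best dimension-free representation is a mixture of the two ends. We have not determined the coefficient of $k^{-1/2}$ in Theorem 3.2, the rate of convergence for subsets of a finite universe, or whether the Hölder condition in Theorem 4.1(b) can be dropped.

# Appendix

## A. Lemmas and Proofs

**Lemma A.1.** *We have $h_p\le o_p\le\kappa_ph_p$. If $1<p<\infty$, the second inequality is an equality at $(1,t)$ for $t=\lambda^{q-1}\in(0,1)$.*

*Proof.* Let $u\ge v$. Writing $(u,v)=(u-v,0)+(v,v)$ gives $h_p(u,v)\le u+\lambda v$. The rest is Hölder's inequality and its equality case. ∎

Since $\|T(x)-T(y)\|_1=\frac{1+\lambda}2(u+v)+\frac{1-\lambda}2|u-v|=o_p(u,v)$, this proves the claim after (2). The same map gives $c_1\le\kappa_p$ for $d^p$ on sets and on functions.

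We now define $H_p$ on any $\sigma$-finite measure space $\Omega$, writing $|A|$ for the measure. Take a Poisson process on $\Omega\times(0,\infty)$ whose intensity is the product with Lebesgue measure. Let $m(A)$ be its lowest point above $A$, and attach the fair bits to the points. Null sets receive the reserved value. For counting measure this agrees with Section 3.2.

**Lemma A.2.** *For sets of finite measure,*
$$\Pr[H_p(A)\ne H_p(B)]=\frac{o_p(|A\setminus B|,|B\setminus A|)}{|A\cup B|}.$$

*Proof.* The claim is immediate if a set is null, so let $0<|A|\le|B|$. We have $m(A)=m(B)$ exactly when the lowest point above $A\cup B$ lies above $A\cap B$. This has probability $J=|A\cap B|/|A\cup B|$. Hence
$$\Pr[b(A)=b(B)]=\frac{1+J}2=\frac{|A|+|B|}{2|A\cup B|}.$$

Let $g(r)=2/(1+e^r)$. The density of $W$ is $wg''(w)$, which has total mass $g(0)=1$. With $r=\log(|B|/|A|)$,
$$\Pr[z(A)=z(B)]=\mathbb E(1-r/W)^+=\int_r^\infty(w-r)g''(w)\,dw=g(r)=\frac{2|A|}{|A|+|B|}.$$
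By independence, $(b,z)$ collides with probability $|A|/|A\cup B|=1-d_N^\infty(A,B)$. The lemma follows because $o_p=\lambda h_1+(1-\lambda)h_\infty$. ∎

**Lemma A.3.** (a) *For any metric space, $c_{\rm neg}$ is the supremum of its values on finite subsets. When it is finite, the infimum defining it is attained.*

(b) *Let $C=c_{\rm neg}(\mathbb R^k,d^p)$. There is a finite measure $\mu$ on the unit sphere such that $F(x)=\int|\langle\xi,x\rangle|\,d\mu(\xi)$ satisfies $d^p(x,0)\le F(x)\le Cd^p(x,0)$. In particular, $c_1(\mathbb R^k,d^p)=C$.*

*Proof.* The functions $\psi$ with $d\le\psi\le Cd$ form a compact set under pointwise convergence. Negative type is given by closed conditions, each involving finitely many points. The finite intersection property gives (a).

For (b), the negative type functions between $d^p$ and $Cd^p$ form a nonempty compact convex set. By the Markov–Kakutani theorem, commuting continuous affine self-maps of such a set have a common fixed point. Apply this first to translations. Then apply it to the maps $\psi\mapsto\psi(r\,\cdot,r\,\cdot)/r$, $r>0$, on the set of translation-invariant elements.

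We obtain $\psi(x,y)=F(x-y)$ with $F(rx)=|r|F(x)$. The function $F$ is continuous, since $\sqrt\psi$ is a pseudometric bounded by $\sqrt{Cd^p}$. By the theorems of Schoenberg and Bochner, $e^{-F}$ is a characteristic function. By homogeneity, its law is symmetric and $1$-stable. Every such law has characteristic function $\exp(-\int|\langle\xi,x\rangle|\,d\mu)$ for a finite measure $\mu$ on the sphere [20, Theorem 2.4.3]. ∎

The next inequality is the source of the constant $\kappa_p$.

**Lemma A.4.** *For $\xi\in\mathbb R^k$ and $0<t\le1$,*
$$\frac1{k^2}\sum_{i,j}|\xi_i-t\xi_j|\ \ge\ \Big(1-t-\frac2{\sqrt k}\Big)\frac{\|\xi\|_1}k+2t\,\frac{\|\xi\|_2}k.$$

*Proof.* Replacing each $\xi_i$ by $|\xi_i|$ does not increase the left side, so assume $\xi\ge0$. For integers $0\le a,b\le k$ we have
$$\sqrt a+\frac{ab}k\le a+\frac b{\sqrt k}.\tag{3}$$
Indeed, both sides are affine in $b$. At $b=0$ the claim is $\sqrt a\le a$, and at $b=k$ it is $\sqrt a\le\sqrt k$.

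For $r>0$ let $a(r)=\#\{j:\xi_j>r\}$ and $b(r)=\#\{i:\xi_i/t>r\}$. Then
$$\int_0^\infty a=\|\xi\|_1,\qquad\int_0^\infty b=\frac{\|\xi\|_1}t,\qquad\int_0^\infty ab=\sum_{i,j}\min(\xi_i/t,\xi_j).$$
Minkowski's inequality gives $\|\xi\|_2\le\int_0^\infty\sqrt a$. Integrating (3) therefore yields
$$\|\xi\|_2+\frac1k\sum_{i,j}\min(\xi_i/t,\xi_j)\le\Big(1+\frac1{t\sqrt k}\Big)\|\xi\|_1.$$
To finish, sum the identity $|\xi_i-t\xi_j|=\xi_i+t\xi_j-2t\min(\xi_i/t,\xi_j)$ over $i,j$ and insert this bound. ∎

**Proof of Theorem 3.2.** Let $\sigma$ be uniform on $\{-1,1\}^k$.

*Lower bound.* Take $C,F,\mu$ from Lemma A.3 and $t$ from Lemma A.1. Integrate Lemma A.4 against $\mu$, using $\|\xi\|_2\ge\mathbb E|\langle\xi,\sigma\rangle|$:
$$\frac1{k^2}\sum_{i,j}F(e_i-te_j)\ge\Big(1-t-\frac2{\sqrt k}\Big)\frac1k\sum_iF(e_i)+\frac{2t}k\,\mathbb EF(\sigma).$$
Here $F(e_i-te_j)\le Ch_p(1,t)$, also when $i=j$. Moreover, $1\le F(e_i)\le C$ and $F(\sigma)\ge2^{1/p-1}k$. Hence
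$$C\Big(h_p(1,t)+\frac2{\sqrt k}\Big)\ge1-t+2^{1/p}t=\kappa_ph_p(1,t).$$
The bound follows because $h_p(1,t)\ge1$.

*Upper bound.* The function $n(\delta)=h_p(\frac{1+\delta}2,\frac{1-\delta}2)$ is increasing and strictly convex on $[0,1]$, with $\delta\le n(\delta)\le n(1)=1$. For $0\le\eta\le\frac12$, let $L_\eta(y)=\alpha+\beta y$ agree with $n$ at $\eta$ and at $1$. Then $\alpha,\beta\ge0$, and $L_0\le\kappa_pn$ by Lemma A.1.

Put $c=(L_0-n)(\frac12)>0$. Concavity gives $(L_0-n)(\eta)\ge2c\eta$. Since $L_0-L_\eta$ is affine and vanishes at $1$,
$$L_\eta(y)\le L_0(y)-2c\eta(1-y)\qquad(0\le y\le1).\tag{4}$$
Fix $\varepsilon\in(0,\frac12]$, depending only on $p$, such that
$$\kappa':=\max\{L_0(\varepsilon)/n(0),\ 1/n(1-\varepsilon)\}<\kappa_p.$$
This is possible because both ratios tend to $1$ as $\varepsilon\to0$. Take $\eta=\varepsilon/\sqrt{3k}$ and define
$$E(x)=\alpha\|x\|_1+\beta\,\mathbb E\Big|\sum_i(1+\varepsilon\sigma_i)x_i\Big|,$$
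so that $E(x-y)$ is an $L^1$ distance.

Let $\|x\|_1=1$, $\delta=|\sum x_i|$ and $Z=\langle\sigma,x\rangle$. Then $d^p(x,0)=n(\delta)$. By the symmetry of $Z$,
$$E(x)=L_\eta\big(\mathbb E\max(\delta,\varepsilon|Z|)\big).$$
We have $|Z|\le1$, and Khintchine's inequality gives $\mathbb E|Z|\ge\|x\|_2/\sqrt3\ge1/\sqrt{3k}$. Since $L_\eta\ge n$ on $[\eta,1]$,
$$n(\delta)\le L_\eta(\max(\delta,\eta))\le E(x)\le L_\eta(\max(\delta,\varepsilon)).$$
If $\delta\le\varepsilon$ or $\delta\ge1-\varepsilon$, then $E(x)/n(\delta)\le\kappa'$. Otherwise (4) gives $E(x)/n(\delta)\le\kappa_p-2c\eta\varepsilon$. Thus $\gamma_p=\min(\kappa_p-\kappa',\,2c\varepsilon^2/\sqrt3)$ works.

*Dimension three.* Suppose $k=3$ and $C=1$, so that $F=d^p(\cdot,0)$. The equality $F(e_1+e_2+e_3)=\sum F(e_i)$ forces $\xi\ge0$ or $\xi\le0$ for $\mu$-almost every $\xi$. For rational $r>0$ we also have
$$F(2e_1-re_3)+F(2e_2-re_3)=F(2e_1+2e_2-2re_3).$$
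This forces $(2\xi_1-r\xi_3)(2\xi_2-r\xi_3)\ge0$ almost everywhere. Hence $\xi_3\neq0$ implies $\xi_1=\xi_2$, and likewise after permuting coordinates. So almost every $\xi$ is a multiple of some $e_i$ or of $(1,1,1)$. Then $F(e_1-re_2)$ is affine for $0\le r\le1$, whereas $h_p(1,r)$ is strictly convex. This contradiction also covers $k>3$, by restriction. ∎

**Proof of Theorem 3.1.** Lemmas A.1 and A.2 give the upper bounds. Lower bounds are needed only for $1<p<\infty$. Note that on a finite set, $c_{\rm neg}$ is continuous in the metric and unchanged by scaling.

The unary encoding $x\mapsto\{(i,j):1\le j\le x_i\}$ maps $\mathbb N^k$ into $X$ and preserves both metrics. After translation and scaling, every finite subset of $(\mathbb R^k,d^p)$ is approximated arbitrarily well by a subset of $\mathbb N^k$. Lemma A.3(a) and Theorem 3.2, with $k\to\infty$, give $c_{\rm neg}(X,d^p)\ge\kappa_p$.

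If the same $L$ new elements are added to each member of a finite family of sets, then $L\,d_N^p\to d^p$ as $L\to\infty$. Hence $c_{\rm neg}(X,d_N^p)\ge\kappa_p$ as well. ∎

**Proof of Theorems 3.3 and 3.4.** Represent a function $f$, or a vector, by the region
$$R(f)=\{(x,r):0<r<f(x)\ \text{ or }\ f(x)<r<0\}.$$
Then $|R(f)\cup R(g)|=N$ and $|R(f)\triangle R(g)|=u+v$. So $m(R(\cdot))$ separates with probability $d_N^1$, which lies between $d_N^p$ and $2^{1-1/p}d_N^p$. For nonnegative functions, the two set differences have measures $u$ and $v$. In that case $H_p(R(\cdot))$ has distortion $\kappa_p$.

For $x,y\in\mathbb R^k$ we have $kL\,d_N^p(x+L\mathbf1,y+L\mathbf1)\to d^p(x,y)$ as $L\to\infty$. With Lemma A.3(a) and Theorem 3.2, this proves Theorem 3.3(a).

For part (b), let $x_i=(i,-i)$ and $y_j=(j,0)$. Direct calculation gives
$$\lim_{j\to\infty}d_N^p(x_i,y_j)=1,\qquad\lim_{i\to\infty}d_N^p(x_i,y_j)=2^{1/p-1}.$$
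Suppose $d_N^p\le\psi\le Cd_N^p$ with $\psi(x,y)=\|\Phi(x)-\Phi(y)\|^2$. The image of $\Phi$ is bounded. Pass to subsequences along which $\Phi(x_i)$ and $\Phi(y_j)$ converge weakly and their norms converge. Expanding the square shows that the two iterated limits of $\psi(x_i,y_j)$ are equal. Therefore $1\le C\,2^{1/p-1}$.

Step functions contain isometric copies of $\mathbb R^k$ and $[0,\infty)^k$ for both metrics. Letting $k\to\infty$ gives the lower bounds in Theorem 3.4. ∎

The results of Section 4 rest on an analytic continuation beyond the region $u,v\ge0$.

**Lemma A.5.** *Let $\phi:[0,\infty)^2\to\mathbb R$ be bounded and continuous, and suppose all matrices $[\phi(u_i+v_j,v_i+u_j)]_{i,j}$ are symmetric and positive semidefinite. Then $\phi(u,v)=\Psi(u+v,u-v)$, where*
$$\Psi(D,\Delta)=\int e^{-sD}\omega(\Delta)\,d\mu(s,\omega)\qquad(D\ge0,\ \Delta\in\mathbb R).$$
*Here $\mu$ is a finite positive measure, $0\le s<\infty$, and $\omega$ ranges over homomorphisms from $\mathbb R$ to the unit circle. In particular, $\Psi(\cdot,\Delta)$ is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$.*

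*Proof.* The hypothesis says that $\phi$ is positive definite on the additive semigroup $[0,\infty)^2$ with involution $(u,v)^*=(v,u)$. A bounded positive definite function on such a semigroup is an integral of bounded semicharacters against a finite positive measure [2, Theorem 4.2.8].

Here these semicharacters are $\chi(u)\overline{\chi(v)}$, where $\chi(0)=1$, $\chi(u+u')=\chi(u)\chi(u')$ and $|\chi|\le1$. Thus $|\chi(u)|=e^{-su}$ for $u>0$, with $s\in[0,\infty]$. Continuity of $\phi(u,u)$ at zero gives $s<\infty$ almost everywhere. Then $\chi/|\chi|$ extends to a homomorphism $\omega$ on $\mathbb R$. Finally, $\Psi(\cdot,\Delta)$ is a Laplace transform that is real for $D\ge|\Delta|$, so it is analytic and real for all $D>0$. ∎

To apply the lemma, fix finitely many pairs $(u_i,v_i)$ and form the points
$$x_{i,a}=u_ie_{i,a}-v_ie'_{i,a}\qquad(1\le a\le n),\tag{5}$$
where all the basis vectors are distinct. If $(i,a)\ne(j,b)$, then $d^p(x_{i,a},x_{j,b})=h_p(u_i+v_j,v_i+u_j)$.

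**Proof of Theorem 4.1.** (a) Suppose $f$ is not constant. Positive definiteness gives $|f|\le f(0)$. Apply it to the points (5) with weights $c_i/n$, and let $n\to\infty$. The diagonal terms vanish in the limit, so $\phi=f\circ h_p$ satisfies Lemma A.5.

Put $g(D)=f(2^{1/p-1}D)=\int e^{-sD}d\mu$. This function is analytic with $g'<0$ on $(0,\infty)$. For $D\ge|\Delta|$,
$$\Psi(D,\Delta)=g(M(D,\Delta)),\qquad M(D,\Delta)^p=\frac{(D+\Delta)^p+(D-\Delta)^p}2.\tag{6}$$
Since $g$ has an analytic local inverse, $M(D,1)^p$ extends analytically across $D=1$. So does $(D-1)^p$, and hence $p$ is an integer. Now $M^p=\sum_j\binom p{2j}D^{p-2j}\Delta^{2j}$ is positive for $D>0$. By analyticity and continuity, (6) holds for all $D\ge0$.

*Odd $p$.* Here $M(0,1)=0$, so $\int\omega(1)\,d\mu=g(0)=\int1\,d\mu$. Thus $\omega(1)=1$ almost everywhere, which gives $g(M(1,1))=g(1)$. This is impossible because $M(1,1)=2^{1-1/p}>1$.

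*Even $p$.* Let $B(r)=-rg'(r)=\int rse^{-rs}d\mu$ for $r>0$. This function is positive and bounded, and it tends to $0$ as $r\to0$. For $D>0$ put
$$Q_D(\Delta)=\int se^{-sD}\omega(\Delta)\,d\mu=B(M)\,\partial_D\log M,\qquad I(D)=\int_{\mathbb R}Q_D(\Delta)e^{-\Delta^2}d\Delta.$$
The second expression for $Q_D$ shows that it is continuous and positive. The first shows that $Q_D-Q_{D'}$ is positive definite when $D<D'$. Since the Gaussian has a positive Fourier transform, $I$ is positive and nonincreasing.

On the other hand, the substitution $\Delta=Dy$ gives
$$I(D)=\int_{\mathbb R}B\big(DM(1,y)\big)\,(\partial_D\log M)(1,y)\,e^{-D^2y^2}dy.$$
The middle factor is a ratio of positive polynomials of degrees $p-2$ and $p$, so it is integrable. Dominated convergence gives $I(D)\to0$ as $D\to0$, a contradiction.

(b) By unary encoding, scale invariance and continuity, $f(d_N^p)$ is positive definite on every $(0,\infty)^k$. Put $\psi=f(0)-f$. Then $\psi(d_N^p)$ has negative type, so its square root is a pseudometric. The points $1$, $1-r$ and $1-r'$ give
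$$\big|\sqrt{\psi(r')}-\sqrt{\psi(r)}\big|^2\le\psi\Big(\frac{r'-r}{1-r}\Big)\qquad(0\le r\le r'<1).\tag{7}$$
If $\psi$ vanishes near $0$, then (7) shows that $\psi\equiv0$, and we are done.

Otherwise, let $r_n$ maximize $\psi(r)/r^{\beta/2}$ on $(0,1/n]$. The maximum is positive, and it is attained because the ratio tends to $0$ at the origin. The functions $\psi_n(r)=\psi(r_nr)/\psi(r_n)$ satisfy $\psi_n(1)=1$ and $\psi_n(r)\le r^{\beta/2}$ on $[0,1]$. By (7),
$$\big|\sqrt{\psi_n(r')}-\sqrt{\psi_n(r)}\big|^2\le(2|r'-r|)^{\beta/2}$$
whenever $r,r'\le1/(2r_n)$ and $|r'-r|\le\frac12$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous $\psi_\infty$ with $\psi_\infty(0)=0$ and $\psi_\infty(1)=1$.

Translate any finite subset of $\mathbb R^k$ into the positive orthant, and append a coordinate equal to $1/r_n$. Then $d_N^p/r_n\to d^p$. Hence $\psi_\infty(d^p)$ has negative type, and $e^{-\psi_\infty}$ contradicts (a). ∎

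**Proof of Theorem 4.2.** Assume (b). Given $\Theta=\theta$, the variable $\langle\xi,x-y\rangle$ has the law of $(u-v)\cos\theta+(u+v)C_1\sin\theta$. The Poisson formula gives $\mathbb E\log|a+bC_1|=\log|a+ib|$ for real $(a,b)\ne(0,0)$. So the conditional mean of $\log|\langle\xi,x-y\rangle|$ is $\log|u-e^{2i\theta}v|$.

For integer $p$, the values of $e^{2i\Theta}$ are the roots of $z^p=-1$, and the average is $\frac1p\log(u^p+v^p)$. For $p=\infty$, Jensen's formula gives $\log\max(u,v)$.

Now assume (a), with $p<\infty$. Every bounded, compactly supported $\rho$ on $\mathbb R^k$ with $\int\rho=0$ satisfies
$$\iint\log d^p(x,y)\,\rho(x)\rho(y)\,dx\,dy\le0.\tag{8}$$
Indeed, the corresponding inequality for $\log|x-y|$ on the line is the positivity of logarithmic energy [19, Lemma I.1.8]. Apply it to the projection of $\rho$ along $\xi$, and take expectations. Fubini's theorem applies because $\log\|\xi\|_2$ is integrable and $\iint\big|\log|\langle\theta,x-y\rangle|\big|\,|\rho(x)\rho(y)|$ is bounded over unit vectors $\theta$.

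Take the points (5) with $u_i,v_i\ge\frac12$, and let $\sum c_i=0$. Let $\rho_{i,a}$ be the uniform probability density on the $d^p$-ball of radius $\eta<\frac14$ about $x_{i,a}$. Use (8) with $\rho=\sum(c_i/n)\rho_{i,a}$.

Two independent points of one ball are within distance $r\eta$ with probability at most $r$, for $r\le1$. Each diagonal integral therefore lies between $\log\eta-1$ and $\log2\eta$, in every dimension. These terms have total weight $O(1/n)$. Every other integral is within $O(\eta)$ of $\log h_p(u_i+v_j,v_i+u_j)$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\sum_{i,j}c_ic_j\log h_p(u_i+v_j,v_i+u_j)\le0.$$

By Schoenberg's theorem, $\phi(u,v)=1/h_p(u+1,v+1)$ satisfies Lemma A.5. Consequently
$$\Psi(D,4)=2\big((D+6)^p+(D-2)^p\big)^{-1/p}$$
for $D\ge4$, and by analyticity for $D>2$. The left side is analytic and positive at $D=2$. So $(D-2)^p$ extends analytically across $2$, and $p$ is an integer. ∎

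**Proof of Theorem 6.1.** By Dilworth's theorem, the terms of an ontology of width $w$ can be partitioned into $w$ chains. An annotation meets each chain in an initial segment. Recording the weights of these segments preserves $u$ and $v$, and so embeds the annotations isometrically in $(\mathbb R^w,d^p)$.

Conversely, take a root with $w$ chains of length $n$ below it, and give all terms the same positive weight. Its annotations contain a scaled copy of $\{0,\dots,n\}^w$. As in the proof of Theorem 3.1, the supremum of $c_{\rm neg}$ over $n$ is at least $c_{\rm neg}(\mathbb R^w,d^p)$. Theorem 3.2 now gives the first claim.

For $d_N^p$, Lemmas A.1 and A.2 supply the hash. For the lower bound, replace the root in the example by a chain of length $L$, and consider the annotations that contain this chain. After rescaling, $d_N^p$ converges to $d^p$ as $L\to\infty$. Letting $n\to\infty$ and then $w\to\infty$ gives $\kappa_p$. ∎
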